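\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\R{\mathbb R}
\newcommand\N{\mathbb N}
\newcommand\M{\mathbb M}
\newcommand\T{\mathbb T}
\newcommand\CC{\mathcal C}
\newcommand\GG{\mathcal G}
\newcommand\OO{\mathcal O}
\newcommand\XX{\mathcal X}
\newcommand\abs[1]{\lvert #1\rvert}
\newcommand\norm[1]{\lVert #1\rVert}
\newcommand\dual[2]{\langle #1,#2\rangle}
\renewcommand\d{\mathop{}\!\mathrm{d}}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\supp{supp}

\title{Existence of solutions of nonconvex variational problems\\
under a universal linear perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dimension at most three, a single, arbitrarily small linear perturbation
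makes all smooth scalar variational problems solvable at once, without any
convexity. Precisely, for a generic continuous field $\xi$, the functional
$\int_\Omega W(\nabla y)+\ell(x,y)-\xi\cdot\nabla y\d x$ attains its minimum
for every $C^2$ integrand $W$ and every lower-order term $\ell$ of standard
growth, on every bounded domain and for all boundary values. The result
extends to vector-valued problems whose relaxation is given by laminates.
\end{abstract}

\noindent\textbf{MSC (2020):} 49J10, 49J45, 49K40

\section{Introduction}
In finite dimensions, a minimizer with quadratic growth survives small linear
perturbations of the objective. Wachsmuth \cite{Wachsmuth} showed that this
fails in infinite dimensions, even under the second-order sufficient
condition. His example is a problem of Bolza type, in which minimizing
sequences oscillate faster and faster. Such oscillations are the basic
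obstruction to existence for nonconvex integral functionals. They occur
already for scalar problems with affine boundary values, see
\cite{Cellina,Friesecke}.

The classical remedy is a variational principle: a \emph{given} problem
becomes solvable after a generic perturbation, see
\cite{EkelandLebourg,Stegall} and, for variational and control problems,
\cite{Baranger,Zaslavski,DominguezWachsmuth,BelchevaZlateva}. However, the
good perturbations depend on the problem, and Baire's theorem combines only
countably many problems. These results do not exclude that existence is lost
again after an arbitrarily small, smooth change of the load or of the boundary
values. This is the instability observed in \cite{Wachsmuth}.

In this note, we show that in dimension $d\le3$ the perturbation can be chosen
\emph{before} the problem. One continuous field yields existence for all
integrands, loads, domains and boundary values simultaneously. In the presence
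of this field, quadratic growth again implies the existence of perturbed
solutions.

For scalar problems with $d=1$, the reason is elementary. Oscillations force
the field to agree with a Lipschitz function on a set of positive measure, and
a rough field never does. For $d\ge2$, this argument is not available, because
the stress is determined only up to a divergence-free field. Moreover, a
layered oscillation responds strongly only to waves which are almost normal to
its layers, and this direction is not known in advance. We therefore use waves
in all directions. The response to a wave at angle $\theta$ is of order
$\theta^{-2}$, and the mean of this quantity over the sphere is infinite
exactly if $d\le3$. We superpose many rescaled copies of one wave pattern and
show that, in the presence of oscillations, the energy can be lowered by
exchanging one copy for a much finer one. On the other hand, Ramsey's theorem
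provides scales among which such an exchange has almost no effect.

This use of Ramsey's theorem is borrowed from the construction of spreading
models \cite{BrunelSucheston}. The idea that weak disorder suppresses the
coexistence of phases in low dimensions comes from statistical mechanics
\cite{AizenmanWehr}. Generic paths which regularize whole classes of
differential equations appear in \cite{GaleatiGubinelli}.

\section{Variational problems and perturbations}
We equip $\M:=\R^{m\times d}$ with the Frobenius product and denote by $\CC$
the Banach space of bounded, continuous fields $\xi\colon\R^d\to\M$. We
consider the problem
\begin{equation}\tag{P}\label{eq:P}
 \text{Minimize}\quad
 J(y):=\int_\Omega W(\nabla y)+\ell(x,y)-\xi:\nabla y\d x
 \quad\text{s.t.\ } y\in y_0+W_0^{1,r}(\Omega;\R^m).
\end{equation}
Here, $\Omega\subset\R^d$ is open and bounded, $r\in(1,\infty)$ and
$y_0\in W^{1,r}(\Omega;\R^m)$. The function $W\colon\M\to\R$ is continuous,
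$\ell$ is a Carath\'eodory function with $\ell(\cdot,0)=0$ and, for some
$c>0$,
\begin{equation}\label{eq:growth}
\begin{gathered}
 c^{-1}\abs F^r-c\le W(F)\le c\,(1+\abs F^r),
 \qquad \ell(x,y)\ge-c\,(1+\abs y),\\
 \abs{\ell(x,y)-\ell(x,y')}\le c\,(1+\abs y+\abs{y'})^{r-1}\abs{y-y'}.
\end{gathered}
\end{equation}
Local minimizers are always understood with respect to the norm of $L^r$.

A \emph{laminate} with barycenter $F$ is a probability measure $\nu$ obtained
from the Dirac measure $\delta_F$ by finitely many splittings. A splitting
replaces (a portion of) an atom $\delta_{\theta F_1+(1-\theta)F_2}$ by
$\theta\delta_{F_1}+(1-\theta)\delta_{F_2}$, where $\theta\in(0,1)$ and
$F_1-F_2$ has rank one. We write $\Var\nu:=\dual\nu{\abs{\cdot-F}^2}$. The
rank-one convex envelope of $W$ is
\begin{equation}\label{eq:rc}
 W^{\rm rc}(F)=\inf\{\dual\nu W\mid\nu\text{ is a laminate with barycenter }F\},
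\end{equation}
see \cite[Theorem~6.10]{Dacorogna}, and it obeys the same bounds as $W$. We
will use that a locally uniformly bounded family of rank-one convex functions
is locally equi-Lipschitz, see \cite{BallKirchheimKristensen}.

A function $G$ is \emph{locally semiconcave} if, on every ball,
$G-L\abs\cdot^2$ is concave for some $L$. We call the data
$(\Omega,r,y_0,W,\ell)$ \emph{admissible} if, in addition to the above,
\begin{equation}\label{eq:adm}
 W^{\rm rc}\text{ is quasiconvex and locally semiconcave.}
\end{equation}
The relaxed functional $\bar J$ is obtained from $J$ by replacing $W$ with
$W^{\rm rc}$. For admissible data, $\bar J$ has a minimizer by the direct
method. In the scalar case, \eqref{eq:adm} is only a mild smoothness
requirement.

\begin{lemma}\label{lem:scalar}
Let $m=1$ and let $W$ satisfy \eqref{eq:growth} and be locally semiconcave,
e.g., a $C^2$ function or a minimum of finitely many $C^2$ functions. Then,
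\eqref{eq:adm} holds.
\end{lemma}
\begin{proof}
The function $G:=W^{\rm rc}$ is the convex envelope of $W$. Due to the
superlinear growth, every $F$ is a convex combination $\sum_i\theta_iF_i$ with
$\theta_i>0$ and $G(F)=\sum_i\theta_iW(F_i)$. For $\sigma\in\partial G(F)$,
this gives $W(F_i)=G(F)+\sigma\cdot(F_i-F)$. Hence, the $F_i$ stay bounded if
$F$ does. For $F$ and $Y$ in a bounded set, we get
\[
 G(F+Y)+G(F-Y)-2G(F)
 \le\sum_i\theta_i\bigl(W(F_i+Y)+W(F_i-Y)-2W(F_i)\bigr)\le C\abs Y^2.
 \qedhere
\]
\end{proof}

This covers $W(F)=(\abs F^2-1)^2$ and the integrand
$\min\{\alpha\abs F^2+\mu,\beta\abs F^2\}$ of two-phase optimal design
\cite{GoodmanKohnReyna}. For arbitrary $m$, concavity of $W-L\abs\cdot^2$ on
$\M$ passes to $W^{\rm rc}-L\abs\cdot^2$ by \eqref{eq:rc}. For instance, every
two-well energy $\min\{\abs{F-F_1}^2,\abs{F-F_2}^2\}$ satisfies
\eqref{eq:adm}, since it is relaxed by laminates \cite{Kohn}.

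Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\le3$ and $m\in\N$. There is a residual set $\XX\subset\CC$, depending
only on $d$ and $m$, such that the following holds for every $\xi\in\XX$ and
all admissible data.
\begin{enumerate}
\item[(i)] Every local minimizer $y$ of $\bar J$ satisfies
 $W(\nabla y)=W^{\rm rc}(\nabla y)$ a.e.\ in $\Omega$. In particular,
 \eqref{eq:P} has a global solution.
\item[(ii)] If $m=1$, every minimizing sequence of \eqref{eq:P} has a
 subsequence which converges strongly in $W^{1,r}(\Omega)$ to a solution.
\end{enumerate}
\end{theorem}

Since $\XX$ is dense, it contains arbitrarily small fields. These fields are
necessarily rough. Indeed, a field with bounded divergence can be cancelled by
a linear term in $\ell$, and the Bolza functional
$\int_\Omega(\abs{\nabla y}^2-1)^2+y^2\d x$ has no minimizer in
$W_0^{1,4}(\Omega)$.

As a consequence, we obtain an analogue of the finite-dimensional perturbation
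result in \cite[Section~2]{Wachsmuth}.

\begin{corollary}\label{cor:perturbation}
Let $d\le3$, $\xi\in\XX$ and let the data be admissible. Suppose that a
feasible $\bar y$ and $\delta,\varepsilon>0$ satisfy
\[
 J(y)\ge J(\bar y)+\frac\delta2\norm{y-\bar y}_{L^r}^2
 \qquad\text{for all feasible $y$ with }\norm{y-\bar y}_{L^r}\le\varepsilon.
\]
Then, for every $f\in L^\infty(\Omega;\R^m)$ with
$\norm f_{L^{r'}}<\delta\varepsilon/2$, the functional
$J(y)+\int_\Omega f\cdot y\d x$ has a local minimizer $z$ with
$\norm{z-\bar y}_{L^r}\le2\delta^{-1}\norm f_{L^{r'}}$.
\end{corollary}
\begin{proof}
By the relaxation theorem \cite[Theorem~9.1]{Dacorogna}, every feasible $y$ is
an $L^r$-limit of feasible $y_n$ with $J(y_n)\to\bar J(y)$. Thus, $\bar J$
satisfies the growth condition on the open ball of radius $\varepsilon$. We
fix $\varepsilon'\in(2\delta^{-1}\norm f_{L^{r'}},\varepsilon)$ and let $z$
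minimize $\bar J(y)+\int_\Omega f\cdot y\d x$ among the feasible $y$ with
$\norm{y-\bar y}_{L^r}\le\varepsilon'$. Comparison with $\bar y$ yields
$\frac\delta2\norm{z-\bar y}_{L^r}^2\le\norm f_{L^{r'}}\norm{z-\bar y}_{L^r}$.
This gives the estimate and shows that $z$ is a local minimizer without the
ball constraint. Theorem~\ref{thm:main}(i), applied with $\ell+f\cdot y$,
gives $J(z)=\bar J(z)$. The claim follows from $J\ge\bar J$.
\end{proof}

\section{Laminates in a periodic field}
From now on, $d\le3$. We fix an open ball $B\subset\R^d$, exponents $1<p<q$
and numbers $R,L\in\N$. Let $\GG$ be the set of rank-one convex functions
$G\colon\M\to\R$ such that
\[
 \abs{G(F)}\le R\,(1+\abs F^p)\ \text{ on }\M,
 \qquad
 G-L\abs\cdot^2\ \text{ is concave on }\{\abs F\le R+2\}.
\]
For $G\in\GG$, $\xi\in\CC$ and $v\in W^{1,q}(B;\R^m)$, we set
\[
 E(G,\xi;v):=\int_BG(\nabla v)-\xi:\nabla v\d x.
\]
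For a rank-one convex $G$, let $D_R(G)$ be the set of all $F$ with
$\abs F\le R$ and
\[
 G(F)=\inf\bigl\{\dual\nu G\bigm|\nu\text{ is a laminate with barycenter }F,\
 \supp\nu\subset\bar B_1(F),\ \Var\nu\ge1/R\bigr\}.
\]
At these matrices, oscillations of a definite size cost no energy. The set
$D_R(G)$ is compact, since laminates can be translated and $G$ is continuous.
It increases with $R$.

We need to stop a laminate when it leaves an open set.

\begin{lemma}\label{lem:stop}
Let $\nu$ be a laminate with barycenter $F$ and let $V\subset\M$ be open.
Then, $\nu=\sum_j\theta_j\nu_j$ is a finite convex combination of laminates
$\nu_j$ with barycenters $Y_j$, such that $\nu_j=\delta_{Y_j}$ whenever
$Y_j\in V$, and such that $\nu':=\sum_j\theta_j\delta_{Y_j}$ is obtained from
$\delta_F$ by splittings whose open segments lie in $V$.
\end{lemma}
\begin{proof}
We use induction on the number of splittings. If $F\notin V$ or
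$\nu=\delta_F$, we take $\nu'=\delta_F$. Otherwise, let the first splitting
lead to $F_1$ and $F_2$, so that $\nu$ is a convex combination of two shorter
laminates $\mu_1,\mu_2$ with these barycenters. Let $F_i'$ be the first point
of $[F,F_i]$ outside of $V$, and $F_i':=F_i$ if there is none. We split $F$
into $F_1'$ and $F_2'$. If $F_i'\in V$, we apply the induction hypothesis to
$\mu_i$. If $F_i'\notin V$, we attach to it the convex combination of $\mu_1$
and $\mu_2$ with barycenter $F_i'$. The total weights of $\mu_1$ and $\mu_2$
are unchanged, because they are determined by the barycenter $F$.
\end{proof}

The stopped laminate $\nu'$ is supported in the convex hull of $\supp\nu$. It
satisfies $\nu'(V)\le\nu(V)$ and $\dual{\nu'}G\le\dual\nu G$ for every
rank-one convex $G$. If $\nu$ is supported in a closed ball of radius one,
then
\begin{equation}\label{eq:var}
 \Var\nu=\Var\nu'+\sum_j\theta_j\Var\nu_j\le\Var\nu'+\nu'(\M\setminus V).
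\end{equation}

The next lemma is the only place where $d\le3$ is used. It provides a periodic
field $tH$ from which laminates of every orientation gain an arbitrarily large
multiple of $t^2$. We write $\T^d:=\R^d/\mathbb Z^d$.

\begin{lemma}\label{lem:cell}
For every $\Gamma>0$, there are $t_0>0$ and a trigonometric polynomial
$H\colon\T^d\to\M$ with mean zero and $\norm H_{L^2(\T^d)}=1$ with the
following property. For $G\in\GG$ and $t\in(0,t_0]$, let $\OO(G,t)$ be the
open set of all $F\in\M$ such that
\begin{equation}\label{eq:gain}
 \int_{\T^d}G(F+\nabla\varphi)-tH:\nabla\varphi\d x<G(F)-\Gamma t^2
\end{equation}
for some $\varphi\in C^\infty(\T^d;\R^m)$ with $\abs{\nabla\varphi}\le1$.
Then, for all $F\in D_R(G)$ and $\varepsilon>0$, there is a laminate $\nu'$
with barycenter $F$ and support in $\bar B_1(F)$ such that
\[
 \dual{\nu'}G\le G(F)+\varepsilon,
 \qquad
 \nu'(\OO(G,t))\ge\frac1{2R}.
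\]
\end{lemma}
\begin{proof}
\emph{Step 1: The field.} For a unit vector $e\in\R^d$, let $P_e$ be the
orthogonal projection onto $e^\perp$. We construct $H$ and $K>0$ such that,
for all unit vectors $b\in\R^m$ and $e\in\R^d$, there is $Z=\nabla\psi$ with
$\psi\in C^\infty(\T^d)$ and
\begin{equation}\label{eq:pattern}
 \abs Z\le K,
 \qquad
 \int_{\T^d}2L\abs{P_eZ}^2-H:(b\otimes Z)\d x\le-2\Gamma.
\end{equation}
For $N\in\N$, let $I:=\{k\in\mathbb Z^d\mid0<\abs k\le N\}$, $n:=\#I$ and
$\hat k:=k/\abs k$. For real coefficients with $\alpha_k=\alpha_{-k}$, the
field
\[
 Z_\alpha(x):=n^{-1/2}\sum_{k\in I}\alpha_k\,\hat k\,\sin(2\pi k\cdot x)
\]
is the gradient of a periodic function. We write $Z_1$ if all coefficients
equal one. Then,
\[
 \int_{\T^d}Z_1\cdot Z_\alpha\d x=\frac1n\sum_{k\in I}\alpha_k=:\bar\alpha,
 \qquad
 \int_{\T^d}\abs{P_eZ_\alpha}^2\d x=\frac1n\sum_{k\in I}\alpha_k^2\abs{P_e\hat k}^2.
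\]
We take $\alpha_k:=(\abs{P_e\hat k}^2+s)^{-1}$ with $s>0$, so that the second
integral is at most $\bar\alpha$. For $N\to\infty$, the directions $\hat k$
equidistribute on the unit sphere. Hence, $\bar\alpha$ converges to the
spherical mean of $(\abs{P_e\,\cdot}^2+s)^{-1}$, and this convergence is
uniform in $e$ by equicontinuity. The mean does not depend on $e$. It equals
$1/s$ for $d=1$, and for $d\in\{2,3\}$ it is a positive multiple of
\begin{equation}\label{eq:dimension}
 \int_0^\pi\frac{\sin^{d-2}\theta}{\sin^2\theta+s}\d\theta.
\end{equation}
In all three cases, it tends to infinity as $s\searrow0$. We can therefore fix
$s$ and $N$ such that $\bar\alpha\ge16Lm^2\Gamma$ for all $e$.

Let the $i$-th row of $H(x)$ be $m^{-1/2}Z_1((N+1)^ix)$. Different rows have
disjoint sets of frequencies. Given $b$, we pick $i$ with
$\abs{b_i}\ge m^{-1/2}$ and set
$Z(x):=\tau\operatorname{sign}(b_i)Z_\alpha((N+1)^ix)$ with $\tau:=1/(4Lm)$.
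Then, $\abs Z\le K:=\sqrt n/s$, and the integral in \eqref{eq:pattern} is at
most $(2L\tau^2-\tau/m)\bar\alpha=-\bar\alpha/(8Lm^2)\le-2\Gamma$.

\emph{Step 2: Almost flat directions.} Let $\rho\in C_c^\infty(\M)$ be a
product of even probability densities in the entries, with $\rho>0$ on
$\{\abs Y\le K+1\}$. We set $G_t(F):=\int G(F+tY)\rho(Y)\d Y$. Since $G$ is
convex in each entry and semiconcave, we have
\begin{equation}\label{eq:moll}
 G\le G_t\le G+Ct^2\qquad\text{on }\{\abs F\le R+1\}
\end{equation}
for small $t$, uniformly in $G\in\GG$. We define the compact set
\[
 A(G,t):=\bigl\{F\bigm|\abs F\le R+1,\
 G_t''(F)(b\otimes e)^2\le t\text{ for some unit vectors }b,e\bigr\}
\]
and claim that $A(G,t)\subset\OO(G,t)$ for all $G\in\GG$ if $t$ is small
enough.

Otherwise, there are $t_j\searrow0$, $G_j\in\GG$ and
$F_j\in A(G_j,t_j)\setminus\OO(G_j,t_j)$. We may assume that the associated
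unit vectors converge to $b$ and $e$. By semiconcavity, there is $\Xi_j\in\M$
such that the rank-one convex function
\[
 g_j(Y):=t_j^{-2}\bigl(G_j(F_j+t_jY)-G_j(F_j)-t_j\,\Xi_j:Y\bigr)
\]
satisfies $g_j(Y)\le L\abs Y^2$ for $\abs Y\le1/t_j$. The mean of $g_j$ over
all sign changes of the entries of $Y$ is at least $g_j(0)=0$. As in
\cite{BallKirchheimKristensen}, this gives $g_j(Y)\ge-2^{md}L\abs Y^2$ on the
same ball. Thus, a subsequence of $(g_j)$ converges locally uniformly to a
rank-one convex function $g$, for which $g(0)=0$, $g\le L\abs\cdot^2$ and
$g-L\abs\cdot^2$ is concave.

We have $(G_j)_{t_j}''(F_j)=\int g_j\rho''\d Y$ and, consequently,
$\int g\,\rho''(b\otimes e)^2\d Y\le0$. The second distributional derivative
of $g$ in the direction $b\otimes e$ is a nonnegative measure, so it vanishes
on $\{\rho>0\}$. Hence, the convex function $\gamma(z):=g(b\otimes z)$ is
affine on the segment $[-Ke,Ke]$. Because of $\gamma(0)=0$ and
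$\gamma\le L\abs\cdot^2$, it is nonnegative, and therefore it vanishes on this
segment. For $\abs z\le K$, semiconcavity yields
\[
 \gamma(z)\le\gamma(z)+\gamma(z-2P_ez)-2\gamma(z-P_ez)\le2L\abs{P_ez}^2.
\]
With $Z$ from \eqref{eq:pattern}, we obtain
$\int_{\T^d}g_j(b\otimes Z)-H:(b\otimes Z)\d x<-\Gamma$ for large $j$ in the
subsequence. Multiplied by $t_j^2$, this is \eqref{eq:gain} for $G_j$, $F_j$
and $\nabla\varphi=t_j\,b\otimes Z$. This contradiction proves the claim.

\emph{Step 3: Stopping.} Let $F\in D_R(G)$ and, without loss of generality,
$\varepsilon\le t^2$. We take $\nu$ as in the definition of $D_R(G)$ with
$\dual\nu G\le G(F)+\varepsilon$ and apply Lemma~\ref{lem:stop} with
$V:=\M\setminus A(G,t)$. All segments used for $\nu'$ lie in $\bar B_1(F)$,
and $G_t-\frac t2\abs\cdot^2$ is convex along them. Together with
\eqref{eq:moll}, this gives
\[
 \frac t2\Var\nu'\le\dual{\nu'}{G_t}-G_t(F)
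 \le\dual{\nu'}G-G(F)+Ct^2\le(C+1)t^2.
\]
Now, \eqref{eq:var} implies $\nu'(A(G,t))\ge1/R-2(C+1)t\ge1/(2R)$ for small
$t$, and Step~2 finishes the proof.
\end{proof}

Next, we insert these oscillations into a given function.

\begin{lemma}\label{lem:insert}
Let $\Gamma$, $H$, $t_0$ be as in Lemma~\ref{lem:cell}. Let $t\in(0,t_0]$,
$G\in\GG$, $\xi\in\CC$, $y\in W^{1,q}(B;\R^m)$, and let $U\subset B$ be open
with $\abs{\{x\in U\mid\nabla y(x)\in D_R(G)\}}\ge1/(2R)$. Then, for every
$\varepsilon>0$, there are $\tilde y,v_\lambda\in y+C_c^\infty(U;\R^m)$,
$\lambda\in\N$, such that
\[
 \abs{v_\lambda-y}\le\varepsilon,\qquad
 \abs{\nabla\tilde y-\nabla y}\le5,\qquad
 \abs{\nabla v_\lambda-\nabla y}\le5
\]
for large $\lambda$, and
\[
 \limsup_{\lambda\to\infty}
 \Bigl(E(G,\xi;v_\lambda)-t\int_BH(\lambda x):\nabla(v_\lambda-\tilde y)\d x\Bigr)
 \le E(G,\xi;y)-\frac{\Gamma t^2}{10R^2}.
\]
\end{lemma}
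\begin{proof}
We use the following construction twice. Take $w\in W^{1,q}(B;\R^m)$, finitely
many $\varphi_i\in C^\infty(\T^d;\R^m)$ and cut-off functions
$\chi_i\in C_c^\infty(U;[0,1])$ with disjoint supports. We set
\[
 w_\lambda(x):=w(x)+\lambda^{-1}\sum_i\chi_i(x)\varphi_i(\lambda x),
 \qquad
 \Phi(x,z):=\sum_i\chi_i(x)\nabla\varphi_i(z).
\]
Then, $w_\lambda-w\to0$ uniformly, and
$\nabla(w_\lambda-w)=\Phi(x,\lambda x)+O(1/\lambda)$ tends to zero weakly-$*$
in $L^\infty$. For every continuous $\Psi$ with
$\abs\Psi\le C(1+\abs\cdot^p)$, periodic averaging gives
\begin{align*}
 \int_U\Psi(\nabla w_\lambda)\d x
 &\to\int_U\int_{\T^d}\Psi(\nabla w(x)+\Phi(x,z))\d z\d x,\\
 \int_UH(\lambda x):\nabla(w_\lambda-w)\d x
 &\to\int_U\int_{\T^d}H(z):\Phi(x,z)\d z\d x.
\end{align*}
Given disjoint measurable sets $U_i\subset U$, we can choose the $\chi_i$
equal to the indicator functions of the $U_i$ outside a set of arbitrarily
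small measure. Up to an arbitrarily small error, both limits can then be
computed with these indicator functions.

Let $\eta>0$ and $F\in D_R(G)$, and take $\nu'$ from Lemma~\ref{lem:cell} with
$\dual{\nu'}G<G(F)+\eta$. A laminate is a weak-$*$ limit of distributions of
gradients with affine boundary values, whose ranges approach its support, see
\cite[Lemma~3.2]{MuellerSverak}. After periodic extension and mollification,
we find $\varphi\in C^\infty(\T^d;\R^m)$ with $\abs{\nabla\varphi}\le2$ and
$\omega\in C_c(\OO(G,t);[0,1])$ such that
\[
 \int_{\T^d}G(F+\nabla\varphi)\d z<G(F)+\eta,
 \qquad
 \int_{\T^d}\omega(F+\nabla\varphi)\d z>\frac1{3R}.
\]
Both inequalities persist in a neighborhood of $F$. By compactness, finitely
many $\varphi_i$ and a single $\omega$ (a finite maximum) serve all
$F\in D_R(G)$. We partition $\{x\in U\mid\nabla y(x)\in D_R(G)\}$ accordingly
and apply the construction to $w=y$. For a large value of $\lambda$, we obtain
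$\tilde y$ with $\abs{\tilde y-y}\le\varepsilon/2$,
$\abs{\nabla\tilde y-\nabla y}\le3$ and
\[
 E(G,\xi;\tilde y)\le E(G,\xi;y)+(\abs B+1)\eta,
 \qquad
 \int_U\omega(\nabla\tilde y)\d x\ge\frac1{8R^2}.
\]
In particular, $\{x\in U\mid\nabla\tilde y(x)\in\supp\omega\}$ has measure at
least $1/(8R^2)$. Finitely many functions $\varphi_i$ realize \eqref{eq:gain}
for all $F$ in the compact set $\supp\omega$. The construction with
$w=\tilde y$ yields $v_\lambda$ for which the asserted limit superior is at
most $E(G,\xi;\tilde y)-\Gamma t^2/(8R^2)+\eta$. It remains to choose $\eta$
small.
\end{proof}

\section{Universal perturbations}
We keep $B,p,q,R,L$ fixed. We call $\xi\in\CC$ \emph{exceptional} if there are
$G\in\GG$ and $y\in W^{1,q}(B;\R^m)$ such that
\begin{equation}\label{eq:defect}
 \norm y_{W^{1,q}(B)}\le R,
 \qquad
 \abs{\{x\in B\mid\nabla y(x)\in D_R(G)\}}\ge1/R
\end{equation}
and
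\begin{equation}\label{eq:minimal}
 E(G,\xi;y)\le E(G,\xi;w)+R\norm{w-y}_{L^q}
 \qquad\forall w\in y+W_0^{1,q}(B;\R^m),\ \norm{w-y}_{L^q}\le1/R.
\end{equation}
We are going to show that exceptional fields are rare. The main tool is the
following exchange of scales.

\begin{lemma}\label{lem:exchange}
Let $\xi_0\in\CC$ and $a\in(0,1]$. There are $M\in\N$, an infinite set
$\Lambda\subset\N$ and fields $\xi_S\in\CC$ with
$\norm{\xi_S-\xi_0}_\infty\le3a$, indexed by the finite sets
$S\subset\Lambda$, with the following property. Let $\#S=M$ and
$\varepsilon>0$, and let $G\in\GG$ and $y$ satisfy \eqref{eq:defect}. Then,
for every sufficiently large $\lambda\in\Lambda$, there are
$S'\subset S\cup\{\lambda\}$ with $\#S'=M$ and $v\in W^{1,q}(B;\R^m)$ such
that
\[
 \abs{v-y}\le\varepsilon,\qquad
 \abs{\nabla v-\nabla y}\le5,\qquad
 E(G,\xi_{S'};v)\le E(G,\xi_S;y)-1/M.
\]
\end{lemma}
\begin{proof}
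\emph{Step 1: The fields.} We fix $\Pi\in C_c^\infty(\M;\M)$ with
$\abs\Pi\le3$ and $\Pi(F)=F$ for $\abs F\le2$. There is $C_\Pi$ such that
\begin{equation}\label{eq:taylor}
 \abs{\Pi'(F)F}\le C_\Pi,
 \qquad
 \abs{\Pi(F+Y)-\Pi(F)-\Pi'(F)Y}\le C_\Pi\abs Y^2
 \qquad\forall F,Y\in\M.
\end{equation}
Let $\beta\ge1$ be the number of unit lattice cubes which meet $B$. Then,
$\int_Bu\le\beta\int_{\T^d}u$ for all periodic $u\ge0$. We set
\[
 R_1:=R+5\abs B^{1/q},\qquad
 C_0:=4C_\Pi\beta R_1,\qquad
 \kappa:=(2\beta R)^{-1/2},\qquad
 \Gamma:=\frac{10R^2(2C_0+2)}{a^2\kappa^2},
\]
and take $H$ and $t_0$ from Lemma~\ref{lem:cell}. Note that $C_0$ does not
depend on $H$.

Let $\Lambda$ consist of the powers of an integer which exceeds twice the
length of every frequency of $H$. Then, the functions $H(\lambda\,\cdot)$,
$\lambda\in\Lambda$, are pairwise orthogonal in $L^2(\T^d)$, and so are the
functions $\abs{H(\lambda\,\cdot)}^2-1$. We define
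\[
 h_\lambda:=\kappa M^{-1/2}H(\lambda\,\cdot),\qquad
 h_S:=\sum_{\lambda\in S}h_\lambda,\qquad
 Q_S:=\sum_{\lambda\in S}\abs{h_\lambda}^2,\qquad
 \xi_S:=\xi_0+a\,\Pi(h_S).
\]
For $\#T=M+1$, the function $Q_T-\kappa^2(M+1)/M$ is bounded independently of
$M$ and $T$. By orthogonality, its norm in $L^2(\T^d)$ is $O(M^{-1/2})$,
uniformly in $T$. Hence, we can fix $M$ so large that
\begin{equation}\label{eq:M}
 t:=a\kappa M^{-1/2}\le t_0,\qquad
 \abs{h_\lambda}\le1,\qquad
 \norm{Q_T}_{L^{q'}(\T^d)}\le3\quad\text{whenever }\#T=M+1.
\end{equation}

\emph{Step 2: Adding a scale.} Let $S$, $\varepsilon$, $G$, $y$ be given. We
set $U:=\{x\in B\mid\abs{h_S(x)}<1\}$. Since
$\norm{h_S}_{L^2(\T^d)}=\kappa$, we have
$\abs{B\setminus U}\le\beta\kappa^2=1/(2R)$. Thus, Lemma~\ref{lem:insert}
applies with $\xi=\xi_S$ and provides $\tilde y$ and $v_\lambda$. For large
$\lambda$, their gradients are bounded by $R_1$ in $L^q(B)$.

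Let $\lambda\in\Lambda\setminus S$ and $T:=S\cup\{\lambda\}$. On $U$, we have
$\xi_T-\xi_S=tH(\lambda\,\cdot)$, and $v_\lambda=\tilde y$ outside of $U$.
Therefore,
\[
 E(G,\xi_T;v_\lambda)
 =E(G,\xi_S;v_\lambda)
 -t\int_BH(\lambda x):\nabla(v_\lambda-\tilde y)\d x
 -\int_B(\xi_T-\xi_S):\nabla\tilde y\d x.
\]
By \eqref{eq:taylor}, the modulus of the last integral is at most
\[
 \Bigl|\int_B\Pi'(h_S)h_\lambda:\nabla\tilde y\d x\Bigr|
 +C_\Pi\int_B\abs{h_\lambda}^2\abs{\nabla\tilde y}\d x.
\]
For $\lambda\to\infty$, the first term tends to zero and the second one tends
to $C_\Pi\kappa^2M^{-1}\norm{\nabla\tilde y}_{L^1}\le C_0/M$. Since
$\Gamma t^2/(10R^2)=(2C_0+2)/M$, we get for all large $\lambda\in\Lambda$ and
$v:=v_\lambda$ that
\begin{equation}\label{eq:add}
 E(G,\xi_T;v)\le E(G,\xi_S;y)-\frac{C_0+1}M.
\end{equation}

\emph{Step 3: Removing a scale.} We expand $\Pi$ at $h_T$ and sum over
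$\mu\in T$. By \eqref{eq:taylor},
\[
 \Bigl|\sum_{\mu\in T}(\xi_T-\xi_{T\setminus\{\mu\}})\Bigr|
 \le\abs{\Pi'(h_T)h_T}+C_\Pi Q_T\le C_\Pi(1+Q_T).
\]
H\"older's inequality and \eqref{eq:M} yield
\[
 \sum_{\mu\in T}\bigl(E(G,\xi_{T\setminus\{\mu\}};v)-E(G,\xi_T;v)\bigr)
 \le C_\Pi\norm{1+Q_T}_{L^{q'}(B)}R_1\le C_0.
\]
One of the $M+1$ summands is at most $C_0/M$. For the corresponding $\mu$, the
set $S':=T\setminus\{\mu\}$ has the desired property due to \eqref{eq:add}.
\end{proof}

\begin{proposition}\label{prop:rare}
The set of exceptional fields is nowhere dense in $\CC$.
\end{proposition}
\begin{proof}
Suppose that it is dense in the ball of radius $4a$ around some
$\xi_0\in\CC$, where $a\in(0,1]$. We take $M$, $\Lambda$ and $\xi_S$ from
Lemma~\ref{lem:exchange}. For $\eta\in(0,1)$, we choose
$\zeta\in C_c^\infty(B;[0,1])$ with $\abs{\{x\in B\mid\zeta(x)\ne1\}}\le\eta$,
and then $\varepsilon\in(0,1)$ with
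$\varepsilon\norm{\nabla\zeta}_\infty\le1$. Below, $C$ denotes constants which
do not depend on $\eta$, $\zeta$, $\varepsilon$ or the sets $S$.

For every $S\subset\Lambda$ with $\#S=M$, we pick an exceptional field within
distance $\varepsilon$ of $\xi_S$, together with associated functions $G_S$
and $y_S$. We set $E_S:=E(G_S,\xi_S;y_S)$. The numbers $E_S$ are bounded, and
the functions $y_S$ lie in a compact subset of $L^q(B;\R^m)$ by Rellich's
theorem. Moreover, $\GG$ is totally bounded with respect to
$\norm G_*:=\sup_F\abs{G(F)}/(1+\abs F^q)$, because it is locally
equi-Lipschitz and $p<q$. Hence, the sets $S$ can be colored with finitely
many colors in such a way that
\begin{equation}\label{eq:color}
 \abs{E_S-E_{S'}}\le\varepsilon,\qquad
 \norm{y_S-y_{S'}}_{L^q}\le\varepsilon,\qquad
 \norm{G_S-G_{S'}}_*\le\varepsilon
\end{equation}
whenever $S$ and $S'$ have the same color. By Ramsey's theorem \cite{Ramsey},
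there is an infinite set $\Lambda'\subset\Lambda$ whose subsets with $M$
elements all have the same color.

We fix such a subset $S$ and apply Lemma~\ref{lem:exchange} to $G_S$, $y_S$
and a large $\lambda\in\Lambda'$. This yields $v$ and $S'\subset\Lambda'$, so
that \eqref{eq:color} holds. We compare $y_{S'}$ with
\[
 w:=y_{S'}+\zeta\,(v-y_{S'}).
\]
We have $\norm{w-y_{S'}}_{L^q}\le\norm{v-y_{S'}}_{L^q}\le C\varepsilon$ and
$\norm{\nabla v}_{L^q}+\norm{\nabla w}_{L^q}\le C$. For small $\varepsilon$,
we can insert $w$ in \eqref{eq:minimal} for the exceptional field near
$\xi_{S'}$. Further, $\nabla w=\nabla v$ a.e.\ outside a set of measure at
most $\eta$, on which we use H\"older's inequality. We obtain
\begin{align*}
 E_{S'}
 &\le E(G_{S'},\xi_{S'};w)+C\varepsilon\\
 &\le E(G_{S'},\xi_{S'};v)+C(\varepsilon+\eta^{1-p/q})\\
 &\le E(G_S,\xi_{S'};v)+C(\varepsilon+\eta^{1-p/q})\\
 &\le E_S-1/M+C(\varepsilon+\eta^{1-p/q}).
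\end{align*}
Together with \eqref{eq:color}, this gives
$1/M\le C(\varepsilon+\eta^{1-p/q})$. Since $M$ was fixed first, we get a
contradiction by choosing $\eta$ and then $\varepsilon$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We let $B$ range over the balls with rational center and radius, $p$ and $q$
over the rational numbers with $1<p<q$, and $R,L$ over $\N$. Let $\XX$ be the
set of fields which are not exceptional for any of these countably many
choices. By Proposition~\ref{prop:rare}, $\XX$ is residual.

(i) Let $\xi\in\XX$, let the data be admissible and let $y$ be a local
minimizer of $\bar J$. We set $G:=W^{\rm rc}$ and $D:=\bigcup_RD_R(G)$, and we
first show
\begin{equation}\label{eq:avoid}
 \nabla y(x)\notin D\qquad\text{for a.a.\ }x\in\Omega.
\end{equation}
The sublevel sets of $\bar J$ are bounded in $W^{1,r}$. By Poincar\'e's
inequality, $y$ therefore minimizes $\bar J$ among all functions which agree
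with $y$ outside a given, sufficiently small ball. Minimizers of integral
functionals with the growth \eqref{eq:growth} belong locally to $W^{1,q}$ for
some $q>r$, see \cite[Theorem~6.7]{Giusti}.

Suppose that \eqref{eq:avoid} fails. Then, there are a rational ball
$B\Subset\Omega$ and rational numbers $r\le p<q$ such that
$y\in W^{1,q}(B;\R^m)$ and $\nabla y\in D$ on a subset of $B$ of positive
measure. For large $R$, we have $\abs G\le R(1+\abs\cdot^p)$ and
\eqref{eq:defect}. Further, \eqref{eq:minimal} holds for large $R$, because
$y$ is a local minimizer and $w\mapsto\int_B\ell(x,w)\d x$ is Lipschitz on
bounded subsets of $L^q(B;\R^m)$. Having fixed $R$, we find $L$ with
$G\in\GG$ by \eqref{eq:adm}. Thus, $\xi$ is exceptional, and this
contradiction proves \eqref{eq:avoid}.

Next, we check that $G(F)<W(F)$ implies $F\in D$. There are $\gamma>0$ and
$\varrho\in(0,1]$ with $W\ge G+\gamma$ on the open ball $V:=B_\varrho(F)$. For
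$\varepsilon\in(0,\gamma/2]$, \eqref{eq:rc} provides a laminate $\nu$ with
barycenter $F$ and
\[
 G(F)+\gamma\nu(V)\le\dual\nu G+\gamma\nu(V)\le\dual\nu W\le G(F)+\varepsilon.
\]
The stopped laminate from Lemma~\ref{lem:stop} is supported in $\bar V$ and
satisfies $\nu'(V)\le1/2$. Hence, $\Var\nu'\ge\varrho^2/2$ and
$\dual{\nu'}G\le G(F)+\varepsilon$. This shows $F\in D$. Together with
\eqref{eq:avoid}, we get $W(\nabla y)=G(\nabla y)$ a.e. In particular, a
global minimizer of $\bar J\le J$ solves \eqref{eq:P}.

(ii) We use the extreme point argument of \cite{Visintin}. By (i), a
minimizing sequence $(y_n)$ of $J$ also minimizes $\bar J$. A subsequence
converges weakly to a minimizer $y$ of $\bar J$, satisfies
$\int_\Omega G(\nabla y_n)\d x\to\int_\Omega G(\nabla y)\d x$, and its
gradients generate a Young measure $(\nu_x)$. Since $G$ is convex, we get
equality in Jensen's inequality $\dual{\nu_x}G\ge G(\nabla y(x))$ for
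a.a.\ $x$. Thus, $\nu_x$ is supported in the compact, convex set on which $G$
agrees with a supporting affine function at $\nabla y(x)$. The midpoint of any
nontrivial segment on which $G$ is affine belongs to $D$. By
\eqref{eq:avoid}, the barycenter $\nabla y(x)$ is an extreme point of this
set, so $\nu_x$ is a Dirac measure. Hence, $\nabla y_n\to\nabla y$ in measure.
Scheff\'e's lemma gives $G(\nabla y_n)\to G(\nabla y)$ in $L^1(\Omega)$.
Therefore, $(\abs{\nabla y_n}^r)$ is equi-integrable and $y_n\to y$ in
$W^{1,r}(\Omega)$.
\end{proof}

In summary, for $d\le3$ a generic continuous field rules out the oscillations
of all admissible problems at the same time, so that existence persists under
every admissible change of the data. For $d\ge4$, the integral
\eqref{eq:dimension} stays bounded as $s\searrow0$ and the proof of
Lemma~\ref{lem:cell} breaks down. We do not know whether a universal
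perturbation exists in these dimensions.

\end{document}
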